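# On Separating Points for Controllability of Interacting Analytic Linear Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The units of a population driven by a broadcast signal usually act on one another, whereas the known separating-point criteria assume that they do not. In this paper, we consider a continuum of linear systems indexed by a compact interval and coupled through an integral kernel. We assume that all coefficients are real analytic, that no eigenvalue of the uncoupled units is constant in the parameter, and that these eigenvalues fill a set with connected complement, as happens when they are real or purely imaginary. Jordan blocks, eigenvalue crossings, and coupling of any strength and rank are allowed. We prove that the population is ensemble controllable, uniformly or in $L^p$ with $1\le p<\infty$, if and only if the Hautus test holds and a finite Gramian matrix has full row rank at one point of each of finitely many spectral bands. For mean-field coupling, the rank test is explicit. Under the same assumptions, we determine exactly what interaction can achieve. Some analytic kernel makes the population controllable if and only if the number of independent control fields is at least the largest number of eigenvalue branches that overlap along a band. In that case a generic analytic kernel does so, and so does an arbitrarily weak kernel of finite rank.

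## I. Introduction

Many systems in science and engineering are large collections of similar units that can be addressed only through a common signal. Neurons under stimulation, circadian pacemaker cells, and arrays of oscillators are familiar examples. Because the units differ in their parameters, one signal affects them differently, and ensemble control exploits this dispersion. In each of these examples, however, the units also interact. It is therefore important to know when an interacting population is controllable, and whether interaction helps or hinders the controller.

For linear units that do not interact, controllability has been studied through singular systems of the input-to-state operator [2], polynomial approximation [3], [4], and spectral decompositions [5]. For analytic coefficients, uniform controllability is impossible with two or more parameters [7]. Li, Zhang, and Tie [1] explained the one-parameter case with real, diagonalizable drift by the notion of separating points: the control fields must distinguish the finitely many units that share an eigenvalue. They expressed this as a rank condition on an *Ensemble Controllability Gramian*; see also [6]. Less is known in the presence of interaction. Finite networks are covered by coprimeness tests [9], graphon control treats identical units with inputs distributed over the network [10], and interaction that enters through the control fields is a feedback, which leaves controllability unchanged [8].

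In this paper, we characterize controllability of heterogeneous interacting ensembles. We assume one parameter, analytic coefficients, no constant eigenvalue, and a spectrum with connected complement. The main difficulty is that a subpopulation no longer evolves on its own, so the problem cannot be restricted to the units that share an eigenvalue. We replace these units by the left eigenfunctionals of the coupled drift on a space of analytic functions. They form a finite-dimensional space at every frequency and give a new Gramian.

Theorem 1 shows that the rank of this Gramian at one point of each spectral band, together with the Hautus test [11], [12], decides controllability. Theorem 2 shows that generic interaction, however weak, removes every obstruction except a shortage of inputs, and that no analytic interaction removes that one. To our knowledge, these are the first necessary and sufficient conditions for this class.

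Several ingredients come from spectral theory. The coupled drift is a non-self-adjoint, matrix-valued Friedrichs model [13], and its eigenfunctionals are analogues of van Kampen modes [16]. Analytic continuation of such models, and its use in proving finiteness of the point spectrum, are classical [14], [15]. The closest work that we know is that of Brown, Marletta, Naboko, and Wood [17], [18]. They study the related detectable subspace for scalar rank-one models on $L^2(\mathbb R)$ and describe it for several classes of data.

The paper is organized as follows. Section II introduces the model and its Gramian. Section III establishes the controllability criterion. Section IV determines which ensembles can be made controllable by interaction. The Appendix contains the local analysis on which the proofs rest.

## II. The Gramian of an interacting linear ensemble

Let $K=[\beta_1,\beta_2]$ with $\beta_1<\beta_2$, and consider

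$$
\frac{d}{dt}X(t,\beta)=A(\beta)X(t,\beta)+\int_K W(\beta,s)X(t,s)\,ds+B(\beta)U(t). \tag{1}
$$

Here $A$ and $W$ take values in $\mathbb R^{n\times n}$, and $B=[b_1,\dots,b_m]$ takes values in $\mathbb R^{n\times m}$. All three are real analytic. The state space $\mathcal F$ is $C(K,\mathbb R^n)$ or $L^p(K,\mathbb R^n)$ with $1\le p<\infty$. Diffusive coupling, with $X(t,s)-X(t,\beta)$ under the integral, is included by changing $A$.

**Definition 1 (Ensemble Controllability).** The system (1) is *ensemble controllable on $\mathcal F$* if, for all $X_0,X_F\in\mathcal F$ and $\varepsilon>0$, some piecewise constant input $U:[0,T]\to\mathbb R^m$ steers $X_0$ to within $\varepsilon$ of $X_F$. For $\mathcal F=C(K,\mathbb R^n)$, this is called *uniform ensemble controllability*.

Write $\mathcal Wx=\int_KW(\cdot,s)x(s)\,ds$ and $\mathcal A=A+\mathcal W$. Since $\mathcal A$ is bounded, controllability is equivalent to the density in $\mathcal F$ of

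$$
\mathcal L=\operatorname{span}\{\mathcal A^kb_j:\ k\ge0,\ 1\le j\le m\},
$$

and any $T>0$ can then be used [19]. Density is unaffected by complexification, so all spaces are complex from now on. Functionals are written as rows, so that $\psi\mathcal A=\psi\circ\mathcal A$ and $\psi B=(\psi(b_1),\dots,\psi(b_m))$. Every element of the dual space $\mathcal F'$ is a row of measures on $K$.

### A. Spectral bands

Let $\chi(\beta,z)=\det(zI-A(\beta))$, and let $\Sigma$ be the set of all eigenvalues of the matrices $A(\beta)$, $\beta\in K$. We use two assumptions.

- **(A1)** There is no $z\in\mathbb C$ with $\chi(\cdot,z)\equiv0$.
- **(A2)** The set $\mathbb C\setminus\Sigma$ is connected.

Assumption (A1) is in force throughout. Assumption (A2) holds, for instance, if all eigenvalues are real or purely imaginary.

Let $\kappa(\lambda)$ be the number of zeros of $\chi(\cdot,\lambda)$ in $K$, counted with multiplicity. Put $V_\rho=\{s\in\mathbb C:\operatorname{dist}(s,K)<\rho\}$. Fix $\rho_0$ such that $A$, $B$, and $W$ extend holomorphically to $V_{\rho_0}$ in each variable, continuously up to the boundary. We call $\rho<\rho_0$ *adapted to $\lambda$* if $\chi(\cdot,\lambda)$ has no zero in $\overline V_\rho\setminus K$. Every sufficiently small $\rho$ is adapted to $\lambda$.

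**Lemma 1.**

*(i) The set $\Sigma$ has zero area, and $\operatorname{dist}(\cdot,\Sigma)^{-1/2}$ is locally integrable on $\mathbb C$.*

*(ii) There is a finite set $E$ such that $\Sigma\setminus E$ has finitely many components, each a regular analytic curve, and the following holds. If $\lambda_0\in\Sigma\setminus E$ and $\rho$ is adapted to $\lambda_0$, then for a small disc $\Delta$ centered at $\lambda_0$,*

$$
\chi(s,z)=\omega(s,z)\,\Pi(s,z),\qquad \Pi(s,z)=\prod_j\big(s-s_j(z)\big)^{k_j}\quad\text{on }\overline V_\rho\times\Delta. \tag{2}
$$

*Here $\omega$ is holomorphic and has no zeros. The $s_j$ map $\Delta$ biholomorphically onto sets with disjoint closures in $V_\rho$. For $z\in\Sigma\cap\Delta$, every $s_j(z)$ is an interior point of $K$.*

*Proof:* See Appendix B. □

We call the components of $\Sigma\setminus E$ the *bands*. By (2), $\kappa$ is constant on each band, where it counts the overlapping eigenvalue branches with their algebraic multiplicities. Let $\kappa^*\ge1$ be the largest of these constants.

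### B. Left modes

Let $\mathcal O_\rho$ be the Banach space of continuous maps $\overline V_\rho\to\mathbb C^n$ that are holomorphic in $V_\rho$. Polynomials are dense in it, because $V_\rho$ is convex. The union $\mathcal O=\bigcup_{\rho>0}\mathcal O_\rho$ is the space of analytic functions on $K$.

**Definition 2 (Ensemble Controllability Gramian).** A *left mode* at $\lambda\in\mathbb C$ is a linear functional on $\mathcal O$ that vanishes on $(\lambda-\mathcal A)\mathcal O$. For a basis $(\psi_i)$ of the left modes at $\lambda$, the *Gramian* is the matrix
$$D(\lambda)=[\psi_i(b_j)].$$
The *defect* $d(\lambda)$ is the dimension of the space of left modes with $\psi B=0$, and $\Lambda=\{\lambda:d(\lambda)>0\}$.

Thus $d(\lambda)=0$ exactly when $D(\lambda)$ has full row rank, that is, when the control fields separate the left modes. The next lemma shows that $D(\lambda)$ is a finite matrix. Put

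$$
\mathcal N(\lambda)=\{(x,u)\in\mathcal O\times\mathbb C^m:\ (\lambda-\mathcal A)x=Bu\}.
$$

**Lemma 2.** *Let $\rho$ be adapted to $\lambda$. Then $\lambda-\mathcal A$ is a Fredholm operator of index $-\kappa(\lambda)$ on $\mathcal O_\rho$, and its cokernels on $\mathcal O_\rho$ and on $\mathcal O$ coincide. In particular, $d(\lambda)$ is the codimension of the range of $[\lambda-\mathcal A,B]:\mathcal O_\rho\times\mathbb C^m\to\mathcal O_\rho$, and*

$$
d(\lambda)=\dim\mathcal N(\lambda)+\kappa(\lambda)-m. \tag{3}
$$

*Proof:* Multiplication by $\lambda-A$ is injective on $\mathcal O_\rho$. Its range consists of those $f$ for which $(\lambda-A)^{-1}f$ has no poles. By the local Smith form, a zero of $\chi(\cdot,\lambda)$ of order $k$ imposes exactly $k$ conditions on the jet of $f$ at that zero. The range therefore has codimension $\kappa(\lambda)$. The operator $\mathcal W$ maps $\mathcal O_\rho$ boundedly into $\mathcal O_{\rho_0}$, so it is compact on $\mathcal O_\rho$. This gives the index.

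Suppose that $x\in\mathcal O$ and $f=(\lambda-\mathcal A)x\in\mathcal O_\rho$. Then $x=(\lambda-A)^{-1}(f+\mathcal Wx)$ lies in $\mathcal O_\rho$. Hence the kernel is the same for all adapted $\rho$, and decreasing $\rho$ induces an injection of cokernels. These cokernels have equal dimension, so the injections are bijections. Finally, $[\lambda-\mathcal A,-B]$ has index $m-\kappa(\lambda)$ and kernel $\mathcal N(\lambda)$, which proves (3). □

**Example 1.** Let $W=0$, let $A$ be diagonal, and let $\lambda$ lie in a band. The left modes are spanned by the evaluations $x\mapsto x_i(\beta)$ with $A_{ii}(\beta)=\lambda$. Thus $D(\lambda)$ is obtained by stacking the Gramians of [1].

For the Jordan block $A(\beta)=\begin{bmatrix}\beta&1\\0&\beta\end{bmatrix}$ with $W=0$, a basis of left modes is given by $x_2(\lambda)$ and $x_1(\lambda)-x_2'(\lambda)$. So the Gramian involves a derivative of $B$. For $B(\beta)=\begin{bmatrix}0&1\\1&\beta\end{bmatrix}$ it has rank one, although $B(\beta)$ is invertible. Indeed, here $\mathcal L=\{(p',p):p\text{ a polynomial}\}$, which is not dense. The condition on $\operatorname{rank}B(\beta)$ stated for Jordan blocks in [1, Proposition 2] is therefore not sufficient when $B$ depends on $\beta$.

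### C. Mean-field coupling

Suppose that $W(\beta,s)=G(\beta)H(s)$, with analytic factors of sizes $n\times r$ and $r\times n$. The units then interact through $r$ population averages. Consider the meromorphic matrix function

$$
s\mapsto(\lambda-A(s))^{-1}[G(s),B(s)].
$$

Let $R(\lambda)$ be the matrix obtained by stacking the coefficients of its principal parts at the poles in $K$. Let $Y_\lambda(s)$ be the function that remains when these principal parts are subtracted, and put

$$
\mathcal D(\lambda)=\begin{bmatrix}R(\lambda)\\[2pt] \int_KH(s)Y_\lambda(s)\,ds-[I_r,\ 0]\end{bmatrix}. \tag{4}
$$

**Proposition 1.** *For mean-field coupling and every $\lambda\in\mathbb C$,*
$$d(\lambda)=\kappa(\lambda)+r-\operatorname{rank}\mathcal D(\lambda).$$

*Proof:* A pair $(x,u)$ lies in $\mathcal N(\lambda)$ exactly when $x=(\lambda-A)^{-1}(Gw+Bu)$ has no poles on $K$ and $w=\int_KHx\,ds$. These two conditions say that $(w,u)\in\ker\mathcal D(\lambda)$. The correspondence $(x,u)\leftrightarrow(w,u)$ is bijective, so the claim follows from (3). □

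If the zeros $s_j$ of $\chi(\cdot,\lambda)$ are simple, then $R(\lambda)$ may be replaced by the rows $v_j[G(s_j),B(s_j)]$, where $v_j$ is a left eigenvector of $A(s_j)$ for $\lambda$. Thus (4) is the Gramian of [1], bordered by $r$ rows and $r$ columns.

## III. Ensemble controllability of interacting linear ensembles

In this section, we show that the Gramian and the Hautus test together decide controllability. We use the standard properties (F1)–(F3) of holomorphic Fredholm families, which are recalled in Appendix A.

### A. Finiteness of the defective frequencies

At the points of $E$, bands may end, fold, or collide, and the resolvent of $\mathcal A$ has no single-valued continuation in general. The next lemma controls all these cases at once.

**Lemma 3.** *For every $e\in\mathbb C$, there are a punctured disc $\Delta^*$ centered at $e$ and an integer $N_e\ge0$ with the following properties.*

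*(i) The restrictions of $d$ to $\Delta^*\cap\Sigma$ and to $\Delta^*\setminus\Sigma$ are locally constant.*

*(ii) For each vector polynomial $f$ there is a constant $C_f$ such that*

$$
\|(z-\mathcal A)^{-1}f\|_\infty\le C_f\,|z-e|^{-N_e}\operatorname{dist}(z,\Sigma)^{-n} \tag{5}
$$

*whenever $z\in\Delta^*\setminus\Sigma$ and $z-\mathcal A$ is invertible on $C(K,\mathbb C^n)$.*

*Proof:* See Appendix C. □

**Proposition 2.** *Assume (A1) and (A2). Then $\Lambda\setminus\Sigma$ is finite, and each band either is contained in $\Lambda$ or meets $\Lambda$ in a finite set.*

*Proof:* We have $d(z)=0$ for large $|z|$. By Lemma 3(i) and compactness, there is a finite set $E'$ such that $d$ is locally constant on $\Sigma\setminus E'$ and on $\mathbb C\setminus(\Sigma\cup E')$. The latter set is connected, so $d$ vanishes on it.

Let $\lambda_0$ lie in a band $\Gamma$, and let $\rho$ be adapted to $\lambda_0$. By (2), $\rho$ is adapted to all nearby points of $\Gamma$. Lemma 2 and (F1) show that $d$ is constant on a punctured neighborhood of $\lambda_0$ in $\Gamma$, and that $d(\lambda_0)$ is at least this constant. Since $\Gamma$ is connected, the constant is a number $d_\Gamma$ independent of $\lambda_0$. Thus $d\ge d_\Gamma$ on $\Gamma$, with equality outside $E'$. □

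### B. Necessary and sufficient conditions

**Theorem 1.** *Let $A$, $B$, and $W$ be real analytic, and assume (A1) and (A2). Let $\mathcal F$ be $C(K,\mathbb R^n)$ or $L^p(K,\mathbb R^n)$ with $1\le p<\infty$. The system (1) is ensemble controllable on $\mathcal F$ if and only if both of the following conditions hold.*

- **(S)** *Each band contains a point $\lambda$ at which $D(\lambda)$ has full row rank.*
- **(H)** *There are no $\lambda\in\mathbb C$ and nonzero $\psi\in\mathcal F'$ with $\psi\mathcal A=\lambda\psi$ and $\psi B=0$.*

*If (S) holds, then $\Lambda$ is finite, (H) can fail only at points of $\Lambda$, and $\overline{\mathcal L}$ has finite codimension in $\mathcal F$. If (S) fails, then $\overline{\mathcal L}$ has infinite codimension.*

*Proof:* (Sufficiency): Assume (S). By Proposition 2, $\Lambda$ is finite. A functional that violates (H) at $\lambda$ restricts to a nonzero left mode with $\psi B=0$, so $\lambda\in\Lambda$.

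Let $\Omega$ be the set of $z\notin\Sigma$ for which $z-\mathcal A$ is invertible on $C(K,\mathbb C^n)$. By (A2) and the analytic Fredholm theorem, $\Omega$ differs from $\mathbb C\setminus\Sigma$ by a discrete subset. Hence $\Omega$ is connected and has full measure.

Let $\mu$ be a measure that annihilates $\mathcal L$. The Neumann series and analytic continuation give

$$
\mu(z-\mathcal A)^{-1}B=0,\qquad z\in\Omega. \tag{6}
$$

Fix a vector polynomial $f$, and put $\phi(z)=\mu\big((z-\mathcal A)^{-1}f\big)$ for $z\in\Omega$.

We first continue $\phi$ across the spectrum. Let $\lambda_0\notin\Lambda$, and let $\rho$ be adapted to $\lambda_0$. By Lemma 2 and (F3), there are holomorphic functions $x(z)\in\mathcal O_\rho$ and $u(z)\in\mathbb C^m$, defined near $\lambda_0$, with

$$
f=(z-\mathcal A)x(z)+Bu(z).
$$

By (6), $\phi(z)=\mu(x(z))$ at the points of $\Omega$ near $\lambda_0$. Since $\Omega$ is dense, these local continuations agree on overlaps. Hence $\phi$ is holomorphic on $\mathbb C\setminus\Lambda$.

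Next let $e\in\Lambda$. The function
$$v(z)=|(z-e)^{N_e}\phi(z)|^{1/(2n)}$$
is subharmonic in a punctured disc about $e$. By (5) and Lemma 1(i), it is integrable there. The mean value inequality on the disc with center $z$ and radius $|z-e|/2$ gives $v(z)\le C|z-e|^{-2}$. So $\phi$ has at most a pole of order $N_e+4n$ at $e$.

Put $Q(z)=\prod_{e\in\Lambda}(z-e)^{N_e+4n}$. This polynomial depends on neither $f$ nor $\mu$, and $Q\phi$ is entire. Integration over a large circle gives

$$
\mu(Q(\mathcal A)f)=\frac1{2\pi i}\oint Q(z)\phi(z)\,dz=0.
$$

Since $f$ is arbitrary, $\mu Q(\mathcal A)=0$.

By Lemma 2, $Q(\mathcal A)\mathcal O$ has finite codimension in $\mathcal O$, and $\mathcal O$ is dense in $\mathcal F$. The annihilator of $\mathcal L$ in $\mathcal F'$ is therefore finite-dimensional. It is invariant under $\mu\mapsto\mu\mathcal A$. If it is nonzero, it contains an eigenvector, which violates (H). Thus (S) and (H) imply $\overline{\mathcal L}=\mathcal F$.

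(Necessity): A functional that violates (H) annihilates $\mathcal L$, so (H) is necessary. Now suppose that a band $\Gamma$ is contained in $\Lambda$. Left modes need not be measures, but we will show that their averages along $\Gamma$ are bounded functions.

Choose $\lambda_0\in\Gamma$, and take $\rho$ and $\Delta$ as in (2). By Lemma 2 and (F2), after shrinking $\Delta$ there is a holomorphic family of nonzero functionals $\psi_z\in\mathcal O_\rho'$ with

$$
\psi_z(z-\mathcal A)=0,\qquad \psi_zB=0 .
$$

Define the row

$$
h(s,z)=\psi_z\big(W(\cdot,s)\big)\,\frac{\operatorname{adj}(z-A(s))}{\omega(s,z)} .
$$

For $g\in\mathcal O_\rho$ we have $\Pi g=(z-A)x$ with $x=\omega^{-1}\operatorname{adj}(z-A)g$. Therefore

$$
\psi_z(\Pi g)=\psi_z(\mathcal Wx)=\int_Kh(s,z)g(s)\,ds .
$$

Let $\gamma$ be a path in $V_\rho$ from $\beta_1$ to $\beta_2$ that lies in the upper half-plane except for its endpoints. For $f\in\mathcal O_\rho$ and $z\in\Gamma\cap\Delta$, write $f=\Pi g+f_0$, where $f_0$ is the Hermite interpolation polynomial of $f$ at the zeros of $\Pi(\cdot,z)$. Moving the last integral to $\gamma$ gives

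$$
\psi_z(f)=\int_\gamma\frac{h(s,z)f(s)}{\Pi(s,z)}\,ds+\sum_j\sum_{l<k_j}c_{jl}(z)\,f^{(l)}(s_j(z)), \tag{7}
$$

where the rows $c_{jl}(z)$ are smooth in $z$ and independent of $f$.

Let $z(t)$, $t\in I$, be a regular parameterization of a small subarc of $\Gamma\cap\Delta$. For $\varphi\in C_c^\infty(I)$, put

$$
\mu_\varphi(f)=\int_I\varphi(t)\,\psi_{z(t)}(f)\,dt .
$$

We claim that $|\mu_\varphi(f)|\le C_\varphi\|f\|_{L^1(K)}$.

Each map $t\mapsto s_j(z(t))$ is a diffeomorphism onto an interval inside $K$. A change of variables and integration by parts therefore turn the contribution of the sum in (7) into the integral of $f$ against a smooth function.

The first term in (7) contributes $\int_\gamma\Theta f\,ds$, where

$$
\Theta(s)=\int_I\varphi(t)\,\frac{h(s,z(t))}{\Pi(s,z(t))}\,dt .
$$

This function is holomorphic in the upper half of $V_\rho$, and it is bounded there. Indeed, near the range of $s_j$ the only singular factor is $(s-s_j(z(t)))^{-k_j}$. Integrating by parts $k_j$ times in $t$ replaces it by $\log(s-s_j(z(t)))$, whose $L^1$ norm in $t$ is bounded uniformly in $s$. Letting $\gamma$ descend to $K$ proves the claim.

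Thus $\mu_\varphi$ extends to an element of $\mathcal F'$. It annihilates $\mathcal L$, because $\psi_z(\mathcal A^kb_j)=z^k\psi_z(b_j)=0$.

Finally, suppose that $\mu_\varphi=0$. Applying it to $\mathcal A^kf$ gives

$$
\int_I\varphi(t)\,z(t)^k\,\psi_{z(t)}(f)\,dt=0\qquad\text{for all }k\ge0\text{ and }f\in\mathcal O_\rho .
$$

By Mergelyan's theorem, polynomials are dense in the continuous functions on a Jordan arc. Hence $\varphi(t)\psi_{z(t)}=0$ for all $t$, and $\varphi=0$. The annihilator of $\mathcal L$ is therefore infinite-dimensional. □

The proof of necessity did not use (A2). The next lemma makes condition (H) concrete.

**Lemma 4.** *Let $c$ be an analytic row function on $K$. Suppose that a measure $\psi$ satisfies $\psi(\lambda-\mathcal A)=c\,ds$. Then*

$$
\psi=y\,ds+\sum_jv_j\delta_{s_j}, \tag{8}
$$

*where $y$ is analytic on $K$, the $s_j$ are the zeros of $\chi(\cdot,\lambda)$ in $K$, and $v_j(\lambda-A(s_j))=0$.*

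*Proof:* Put $h(s)=\psi(W(\cdot,s))$, which is analytic. Then $\psi(\lambda-A)=(c+h)\,ds$. Away from the points $s_j$, the measure $\psi$ has the meromorphic density $y=(c+h)(\lambda-A)^{-1}$. Since $\psi$ has finite variation, $y$ has no poles on $K$. The condition on $v_j$ follows because $(c+h)\,ds$ has no atoms. □

Consequently, once (S) holds, it remains to inspect finitely many finite-dimensional spaces of left modes for an element of the form (8). On $L^p$, the atoms in (8) are excluded. In particular, under the assumptions of Theorem 1, controllability on $L^p$ does not depend on $p\in[1,\infty)$.

### C. Examples

**Example 2.** On $K=[-1,1]$, consider

$$
\frac{d}{dt}x(t,\beta)=\beta x(t,\beta)+g(\beta)\int_Kx(t,s)\,ds+b(\beta)u(t).
$$

There is one band, and $\kappa=1$ on it. By Proposition 1, $d(\lambda)=0$ at a point of this band exactly when

$$
\hat b(\lambda)=b(\lambda)+\int_K\frac{g(\lambda)b(s)-b(\lambda)g(s)}{\lambda-s}\,ds\neq0 .
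$$

Take $b(\beta)=\beta$ and $g\equiv\epsilon\ne0$. Without interaction the ensemble is not uniformly controllable, since the unit $\beta=0$ receives no input. With interaction, $\hat b(\lambda)=\lambda-2\epsilon$, so (S) holds. We check (H).

- Let $\lambda\notin K$, and put $L=\int_K(\lambda-s)^{-1}ds$. Then $\mathcal D(\lambda)=[\epsilon L-1,\ \lambda L-2]$. If this row vanished, $\lambda=2\epsilon$ would be real. But $\lambda L>2$ for real $\lambda\notin K$.
- Let $\lambda\in K$. An eigenmeasure satisfies $(\lambda-s)\psi=\epsilon\psi(1)\,ds$. Finite variation forces $\psi(1)=0$. Then $\psi$ is a point mass of total mass zero, so $\psi=0$.

The ensemble is thus uniformly controllable for every $\epsilon\neq0$. For $0<|\epsilon|<1/2$ its Gramian is singular at $\lambda=2\epsilon$. So, in contrast to the uncoupled scalar case of [1], full rank at every frequency is not necessary.

Interaction can also destroy controllability. For $b\equiv1$ and $g(\beta)=\epsilon\beta$, we obtain $\hat b\equiv1+2\epsilon$. Hence (S) fails at $\epsilon=-1/2$, although the uncoupled ensemble is uniformly controllable.

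**Example 3.** Assumption (A2) cannot be dropped from the sufficiency part. Take $K=[-1,1]$, $W=0$, and

$$
A(\beta)=\begin{bmatrix}0&1\\-1&2\beta\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
$$

Then $\Sigma$ is the unit circle. At $z\in\Sigma$, the left modes are the multiples of $\psi_z(x)=[-1/z,\ 1]\,x(\operatorname{Re}z)$, and $\psi_zB=1$. So $\Lambda$ is empty, and (S) and (H) hold. Nevertheless, the measure $\oint\psi_z\,dz$ annihilates $\mathcal L$, and it takes the value $-2\pi i$ on the constant function $(1,0)^\top$.

**Remark 1.** For mean-field coupling, (A1) excludes only uncontrollable systems. If $\chi(\cdot,\lambda)\equiv0$, then the bounded rows $y$ with $y(\lambda-A)=0$ form an infinite-dimensional space. Some nonzero element of this space annihilates the finitely many columns of $G$ and $B$, and it violates (H).

## IV. Controllability created by interaction

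In this section, we fix the units and the control fields and ask whether some interaction makes the ensemble controllable. Let $m_0$ be the dimension of the span of the functions $b_1,\dots,b_m$. Let $\mathcal K$ be the real Banach space of kernels that are holomorphic on $V_{\rho_0}^2$, continuous on its closure, and real on $K^2$, with the supremum norm.

**Theorem 2.** *Let $A$ and $B$ be real analytic, and assume (A1) and (A2).*

*(i) If $m_0<\kappa^*$, then for no real-analytic kernel $W$ is (1) ensemble controllable, either uniformly or on $L^p$ with $1\le p<\infty$.*

*(ii) If $m_0\ge\kappa^*$, then the kernels for which (1) is uniformly ensemble controllable form a dense $G_\delta$ subset of $\mathcal K$. Every $W\in\mathcal K$, including $W=0$, can be moved into this set by an arbitrarily small perturbation of finite rank.*

*Proof:* After deleting redundant columns of $B$, we may assume $m=m_0$.

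(i) By (3), $d\ge\kappa^*-m>0$ on a whole band, so (S) fails.

(ii) For a fixed target $f$, the condition $\operatorname{dist}(f,\mathcal L)<1/j$ is open in $W$. Taking countably many targets shows that the controllable kernels form a $G_\delta$ set. To prove the remaining claims, we use finitely many perturbations

$$
W(\beta,s)\mapsto W(\beta,s)+\epsilon\,g(\beta)c(s),
$$

where $g$ is a real column, $c$ is a real row, and $\epsilon\ne0$ is arbitrarily small. We write $c(x)=\int_Kcx\,ds$.

*Step 1: Achieving (S).* Choose one point in each band, and suppose that $d(\lambda)>0$ at one of these points. Since $m\ge\kappa(\lambda)$, formula (3) gives a nonzero pair $(x,u)\in\mathcal N(\lambda)$. The columns of $B$ are independent, so $x\ne0$. Choose a real polynomial row $c$ with $c(x)\neq0$. Choose a real polynomial column $g$ on which some left mode at $\lambda$ with $\psi B=0$ does not vanish.

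Let $\psi$ be a left mode of the perturbed system at $\lambda$ with $\psi B=0$. Then

$$
\psi(\lambda-\mathcal A)=\epsilon\,\psi(g)\,c. \tag{9}
$$

Evaluating (9) at $x$ gives $\epsilon\psi(g)c(x)=\psi(Bu)=0$. Thus $\psi(g)=0$, and $\psi$ is a left mode of the unperturbed system. Hence $d(\lambda)$ decreases.

For small $\epsilon$, the defects at the other chosen points do not increase, because the codimension of a Fredholm operator is upper semicontinuous. After finitely many steps, all these defects vanish. Then (S) holds, and it persists under small perturbations.

*Step 2: Choosing a row.* Assume (S), so that $\Lambda$ is finite. For a real row $c$ with entries holomorphic on $V_{\rho_0}$ and continuous on its closure, let $Z(c)$ be the set of $\lambda$ for which

$$
\psi(\lambda-\mathcal A)=c\,ds,\qquad \psi B=0 \tag{10}
$$

has a solution that is a measure. We claim that, for some $c$, the set $Z(c)$ is countable and disjoint from $\Lambda$.

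Fix $\lambda_0\in\mathbb C$ and an adapted $\rho$, and put $k=\kappa(\lambda_0)$. For $z$ in a small disc $\Delta$ about $\lambda_0$, the operator $z-A$ is injective on $\mathcal O_\rho$ and has codimension $k$. By Appendix A, the annihilator of its range has a holomorphic basis $r_1(z),\dots,r_k(z)$.

Let $\mathcal O_\rho^\top$ be the corresponding space of rows. For $(y,w)\in\mathcal O_\rho^\top\times\mathbb C^k$, put $\psi=y\,ds+\sum_iw_ir_i(z)$, and define

$$
T(z)(y,w)=\Big(s\mapsto y(s)(z-A(s))-\psi\big(W(\cdot,s)\big),\ \ \psi B\Big)\in\mathcal O_\rho^\top\times\mathbb C^m .
$$

This is a holomorphic Fredholm family of index $-k+k-m=-m<0$. By (F2), after shrinking $\Delta$, its range is annihilated by a holomorphic family of nonzero functionals $(\theta_z,\vartheta_z)$. The map $y\mapsto\int_KyB\,ds$ is onto $\mathbb C^m$, so $\theta_{\lambda_0}\neq0$.

Suppose that $z\in\Delta\cap Z(c)$ and $\kappa(z)=k$. Then $\rho$ is adapted to $z$. By Lemma 4 and its proof, a solution of (10) has the form $y\,ds+\sum_iw_ir_i(z)$ with $y\in\mathcal O_\rho^\top$. Hence $(c,0)$ lies in the range of $T(z)$, and $\theta_z(c)=0$. If $\theta_{\lambda_0}(c)\ne0$, this leaves only countably many such $z$, and it excludes $z=\lambda_0$.

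Each level set of $\kappa$ is covered by countably many of these discs with centers in that level set. We also include the discs centered at the points of $\Lambda$. Each of the resulting conditions $\theta_{\lambda_0}(c)\ne0$ is open and dense in the Banach space of real rows $c$, because polynomials are dense in $\mathcal O_\rho^\top$. Baire's theorem proves the claim.

*Step 3: Achieving (H).* Let $\mathcal E_\lambda$ be the space of measures with $\psi\mathcal A=\lambda\psi$ and $\psi B=0$. By (S), the sum $\sum_\lambda\dim\mathcal E_\lambda$ is finite. Suppose that it is positive. Take $c$ from Step 2, and choose a real polynomial column $g$ on which some element of some $\mathcal E_\lambda$ does not vanish.

For $\lambda\in Z(c)$ we have $\lambda\notin\Lambda$, so (10) has a unique solution $\psi_\lambda$. Choose a small real $\epsilon\neq0$ such that $\epsilon\psi_\lambda(g)\neq1$ for all $\lambda\in Z(c)$. Only countably many values are excluded.

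Let $\psi$ be an eigenmeasure of the perturbed system with $\psi B=0$. It satisfies (9). If $\psi(g)\ne0$, we can rescale $\psi$ so that $\epsilon\psi(g)=1$. Then $\lambda\in Z(c)$ and $\psi=\psi_\lambda$, which contradicts the choice of $\epsilon$. Hence $\psi(g)=0$.

The perturbation therefore replaces each $\mathcal E_\lambda$ by $\{\psi\in\mathcal E_\lambda:\psi(g)=0\}$, and the sum of the dimensions decreases. After finitely many repetitions of Steps 2 and 3, condition (H) holds on $C(K,\mathbb R^n)$. Theorem 1 completes the proof. □

**Example 4.** The drift $A(\beta)=\beta^2$ on $[-1,1]$ has $\kappa^*=2$. With one input, the uncoupled ensemble is not controllable [1, Example 1]. Theorem 2 shows that no analytic interaction, however strong, changes this.

With two inputs, the fields $B=[1,\ \beta^2]$ fail to separate $\beta$ from $-\beta$, so the uncoupled ensemble is again uncontrollable. But these fields are independent, and so a generic interaction restores controllability. An explicit choice is $W(\beta,s)=\epsilon\beta$ with $\epsilon\ne0$. Then $\mathcal A1=\beta^2+2\epsilon\beta$ shows that $\beta\in\mathcal L$, and by induction $\mathcal L$ contains every polynomial.

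Similarly, for harmonic oscillators with frequency $\beta\in K\subset(0,\infty)$, we have $\kappa^*=1$. A single analytic control field that is not identically zero then controls the population under generic analytic coupling.

**Remark 2.** Part (i) of Theorem 2 requires some regularity of the kernel. By the Weyl–von Neumann theorem [20, Chapter X], an arbitrarily small square-integrable kernel can give multiplication by $\beta^2$ an orthonormal eigenbasis in $L^2$. A further small perturbation makes the eigenvalues distinct, and one square-integrable control field then suffices. For self-adjoint $A$ and $\mathcal W$ on $L^2$, part (i) also follows from the Kato–Rosenblum theorem [20, Chapter X]. The proof above needs no symmetry and covers Jordan blocks.

## V. Conclusion

We have characterized uniform and $L^p$ ensemble controllability of interacting linear systems with one parameter, analytic coefficients, no constant eigenvalue, and a spectrum with connected complement. The principle of separating points survives interaction once the points are replaced by left modes. Separation at one frequency in each band leaves a finite-dimensional uncontrollable part, and the Hautus test determines whether that part is present. Among all obstructions, only a shortage of inputs relative to the number of overlapping branches persists under generic analytic coupling.

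When the spectrum encloses a hole, our conditions remain necessary, but Example 3 shows that they are not sufficient. We do not give a criterion for that case, or for kernels that are merely smooth.

## Appendix

### A. Holomorphic Fredholm families

Let $\Phi(z)$ be a holomorphic family of bounded operators between Banach spaces, with $\Phi(z_0)$ Fredholm. Split off the kernel and a complement of the range of $\Phi(z_0)$, and take the Schur complement. After multiplication on both sides by invertible holomorphic families, $\Phi(z)$ takes the form

$$
\begin{bmatrix}I&0\\0&M(z)\end{bmatrix}
$$

near $z_0$. Here $M(z)$ is a holomorphic matrix of size $\dim\operatorname{coker}\Phi(z_0)\times\dim\ker\Phi(z_0)$. This has the following consequences.

- **(F1)** The codimension of the range of $\Phi(z)$ is constant on a punctured disc about $z_0$. This constant is at most the codimension at $z_0$.
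- **(F2)** If the constant is positive, then near $z_0$ the range of $\Phi(z)$ is annihilated by a holomorphic family of nonzero functionals.
- **(F3)** If $\Phi(z_0)$ is onto, then $\Phi(z)$ has a holomorphic right inverse near $z_0$.

For (F2), take a left null vector of $M$ over the field of meromorphic germs and multiply it by a suitable power of $z-z_0$. If $\Phi(z_0)$ is injective, then $M$ has no columns, and the annihilator of the range has a holomorphic basis.

### B. Proof of Lemma 1

On either side of a point $\beta_0\in K$, the eigenvalues of $A(\beta)$ are convergent power series in a root of $|\beta-\beta_0|$ [20, Chapter II]. By compactness, $\Sigma$ is a finite union of analytic images of closed intervals. Its $t$-neighborhood therefore has area $O(t)$ as $t\to0$, which proves (i).

By (A1), no eigenvalue branch is constant. Hence, outside a finite set of parameter values, the distinct eigenvalues are locally holomorphic, have constant multiplicities, and have nonzero derivatives. Let $E_0$ consist of the eigenvalues at these exceptional values and at $\beta_1$ and $\beta_2$.

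The set $\Sigma$ is compact, subanalytic, and one-dimensional. It therefore admits a finite stratification into points and regular analytic arcs [21]. Let $E$ be the union of $E_0$ and the point strata.

Let $\lambda_0\in\Sigma\setminus E$. Near each zero of $\chi(\cdot,\lambda_0)$ in $K$, the function $\chi$ is a unit times $(z-\lambda_j(s))^{k_j}$, where $\lambda_j$ is holomorphic and $\lambda_j'\ne0$. Taking $s_j=\lambda_j^{-1}$ gives (2). Each $\lambda_j$ maps a real interval inside $K$ regularly into $\Sigma$, and $\Sigma$ is a single regular curve near $\lambda_0$. The image therefore contains $\Sigma\cap\Delta$ when $\Delta$ is small. This proves the last assertion. □

### C. Proof of Lemma 3

Let $\rho$ be adapted to $e$, and put $k=\kappa(e)$. By Weierstrass preparation and Puiseux's theorem, there is an integer $q\ge1$ such that, for $z=e+\zeta^q$ and small $\zeta$,

$$
\chi(s,z)=\omega(s,\zeta)\prod_{j=1}^k\big(s-s_j(\zeta)\big),\qquad s\in\overline V_\rho .
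$$

Here $\omega$ is holomorphic without zeros, and the $s_j$ are holomorphic with $s_j(0)\in K$. Repetitions among the $s_j$ are allowed. No $s_j$ is constant, because $\chi(s,\cdot)$ is a nonzero polynomial for each $s$. We write $\zeta=\exp\ell$ with $|\operatorname{Im}\ell|<2\pi$. Every $z\ne e$ near $e$ arises in this way.

*Step 1: Finitely many types.* Let $J=\{j:s_j(\zeta)\notin K\}$, so that $\kappa(z)=k-|J|$. Write

$$
\frac{\beta_2-s_j(\zeta)}{\beta_1-s_j(\zeta)}=\zeta^{\nu_j}\exp\gamma_j(\zeta),
$$

with $\nu_j\in\mathbb Z$ and $\gamma_j$ holomorphic at $0$. For $j\in J$,

$$
\int_K\frac{ds}{s-s_j(\zeta)}=\nu_j\ell+\gamma_j(\zeta)+2\pi i\,n_j,\qquad n_j\in\mathbb Z. \tag{11}
$$

The imaginary part of the left side lies in $(-\pi,\pi)$, so the integers $n_j$ are bounded. We call $(J,(n_j)_{j\in J})$ the *type* of $\ell$. Only finitely many types occur.

The type is locally constant as $z$ moves in $\mathbb C\setminus\Sigma$. It is also locally constant as $z$ moves in $\Sigma\setminus E$. Indeed, the zeros in $K$ then stay in $K$ by Lemma 1, and the other zeros stay outside $K$ by continuity.

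*Step 2: A class of functions.* Call a function *log-meromorphic* if it is a polynomial in $\ell$ whose coefficients are meromorphic germs at $\zeta=0$, possibly with values in a Banach space. This class is closed under sums and products.

A nonzero scalar log-meromorphic function has the form

$$
\zeta^\nu\big(p_0(\ell)+O(|\zeta|\,|\ell|^{a})\big),
$$

where $p_0$ is a nonzero polynomial and $a\ge0$. For small $\zeta$, its modulus therefore lies between $|\zeta|^{\nu+1}$ and $|\zeta|^{\nu-1}$. Applying this to minors shows that a log-meromorphic matrix has constant rank for small $\zeta$. If the matrix is injective there, Cramer's rule gives a left inverse of norm $O(|\zeta|^{-N})$ for some $N$.

Fix a type, and put $P(s,\zeta)=\prod_{j\in J}(s-s_j(\zeta))$. We claim that, for each vector polynomial $p$ of degree less than $|J|$, the $\mathcal O_\rho$-valued function $\mathcal W(p/P)$ agrees with a log-meromorphic function at all $\ell$ of this type.

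By partial fractions, $p/P$ is a combination of the functions $(s-s_j(\zeta))^{-l}$, $j\in J$, with coefficients meromorphic in $\zeta$. For $w\in V_\rho\setminus K$,

$$
\int_K\frac{W(\cdot,s)}{(s-w)^l}\,ds=\frac{\partial_w^{\,l-1}}{(l-1)!}\left[\int_K\frac{W(\cdot,s)-W(\cdot,w)}{s-w}\,ds+W(\cdot,w)\int_K\frac{ds}{s-w}\right].
$$

The first integral in the bracket is holomorphic on all of $V_\rho$. The derivatives of the last integral are rational in $w$, with poles only at $\beta_1$ and $\beta_2$. Substituting $w=s_j(\zeta)$ and using (11) proves the claim.

*Step 3: Reduction to a matrix.* Let $\ell$ have the fixed type. For $f\in\mathcal O_\rho$, consider the equation

$$
(z-\mathcal A)x-Bu=f,\qquad (x,u)\in\mathcal O\times\mathbb C^m. \tag{12}
$$

A solution $x=(z-A)^{-1}(f+Bu+\mathcal Wx)$ is meromorphic on $V_\rho$ and has no poles on $K$. Hence $Px\in\mathcal O_\rho$. Division by $P$ gives a unique representation

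$$
x=x_0+p/P,\qquad x_0\in\mathcal O_\rho,\quad \deg p<|J| .
$$

Conversely, every function of this form lies in $\mathcal O$. So (12) is equivalent to

$$
P\,(z-\mathcal A)x_0+\big[(z-A)p-P\,\mathcal W(p/P)\big]-PBu=Pf .
$$

The operator $P\,(z-\mathcal A)$ on $\mathcal O_\rho$ is holomorphic in $\zeta$. It is Fredholm at $\zeta=0$, by Lemma 2 and because the zeros of $P(\cdot,0)$ lie in $K$. The other terms on the left are log-meromorphic and act on the finite-dimensional unknowns $p$ and $u$.

Apply Appendix A to $P\,(z-\mathcal A)$. It replaces $x_0$ by a pair $(\xi,\eta)$, with $\eta$ finite-dimensional, and transforms the equation into

$$
\xi+Y_1p+Y_2u=f_1,\qquad M\eta+Y_3p+Y_4u=f_2. \tag{13}
$$

All coefficients are log-meromorphic, the second equation is finite-dimensional, and $\|f_1\|+|f_2|\le C\|f\|_{\mathcal O_\rho}$.

*Step 4: The two assertions.* Taking $f=0$ in (13) identifies $\mathcal N(z)$ with the kernel of $[M,Y_3,Y_4]$. By Step 2 and (3), for small $\zeta$ the defect $d(z)$ depends only on the type. Choose $\Delta^*$ small enough for all types and disjoint from $E$. Step 1 then gives (i).

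Now let $z\notin\Sigma$, and suppose that $z-\mathcal A$ is invertible on $C(K,\mathbb C^n)$. Then $x=(z-\mathcal A)^{-1}f$ is analytic and solves (12) with $u=0$. Moreover, $[M,Y_3]$ is injective, since a nonzero element of its kernel would give an eigenfunction of $\mathcal A$. Step 2 and (13) yield

$$
\|x_0\|_{\mathcal O_\rho}+|p|\le C|\zeta|^{-N}\|f\|_{\mathcal O_\rho},
$$

where $C$ and $N$ can be taken the same for all types. In this case $J=\{1,\dots,k\}$, so for $s\in K$,

$$
|P(s,\zeta)|\ge C^{-1}|\chi(s,z)|\ge C^{-1}\operatorname{dist}(z,\Sigma)^n .
$$

These two estimates give (5). □
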